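# Convex Relaxations of Randomly Initialized ReLU Networks for Certified Robustness: A Blow-Up Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the size of the convex relaxation barrier, observed experimentally by Salman et al. (2019), for ReLU networks with Gaussian weights. For width $n$ and up to $n^{1/10}$ hidden layers, the radius certified by the optimal single-neuron linear program is computed asymptotically, including its constant. With a fixed number $L$ of hidden layers, it is smaller than the true robust radius by a factor of order $n^{1/2-2^{-L-1}}$. For deep networks the factor is of order $L\sqrt n$. CROWN is shown to be asymptotically as strong as the optimal linear program, and Fast-Lin loses at most a further factor $4/3$. For the optimal relaxation of $k\le\sqrt n$ neurons at a time, the same law holds up to constants with $\sqrt n$ replaced by $\sqrt n\ln(2k)/k$. Finally, branching on neurons with polynomially many leaves is shown to gain at most a logarithmic factor.

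## 1. Introduction

A small perturbation of the input can change the decision of a neural network. A robustness certificate rules this out on a ball around the input. The largest such ball is hard to compute, so scalable verifiers replace each ReLU by a convex set containing its graph.

The available relaxations include Fast-Lin (Weng et al., 2018; Wong and Kolter, 2018), CROWN and DeepPoly (Zhang et al., 2018; Singh et al., 2019a), and the triangle linear program (LP) of Ehlers (2017). Salman et al. (2019) found that the optimal LP improves little on the greedy methods and remains far from the radius at which attacks succeed. They named this the *convex relaxation barrier*. Their evidence was experimental, and it leaves three questions. How does the barrier grow with width and depth? Why does solving the LP exactly help so little? How much is recovered by grouping neurons or branching on them? To our knowledge, these have been open for every standard distribution of networks.

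This paper answers them for Gaussian networks.

- The radii certified by the optimal LP, CROWN and Fast-Lin are derived with exact constants (Theorem 4). Each is governed by a scalar recursion $r\mapsto r+ar^2$ with $a$ proportional to $\sqrt n$.
- The radius of the optimal $k$-neuron relaxation is determined up to absolute constants (Theorem 7).
- Branch and bound with $2^K$ leaves is shown to gain at most a factor $O(K)$, for $K\le n^{1/100}$ and any branching rule (Theorem 8).

The starting idea comes from Juston et al. (2025), who studied the initialization of 1-Lipschitz layers. Those layers are normalized by absolute row sums of a random Gram matrix. Absolute values remove cancellation, so the sums carry an extra square root of the dimension. The weight variance drops out, and a layer recursion compounds the loss. A verifier incurs a similar sum, because it chooses the relaxation error of each neuron to match the sign of the outgoing weight. Here both the number and the size of the terms are proportional to the current uncertainty, which makes the recursion quadratic.

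The barrier is therefore present before any training, and no choice of initialization variances removes it.

## 2. Related Work

The closest results concern interval propagation, which discards all dependence between neurons. Shi et al. (2021) showed that its intervals grow by a factor of order $\sqrt n$ per layer at standard initialization, and Mao et al. (2024a) computed its tightness in terms of width and depth. Interval propagation is loose even on linear networks, where the methods studied here are exact. Those results therefore place no limit on the LP.

Multi-neuron relaxations (Singh et al., 2019b; Müller et al., 2022) and branch and bound (Bunel et al., 2020; Wang et al., 2021) are the usual ways around the barrier. Conic relaxations are another (Maleki et al., 2026). Baader et al. (2024) and Mao et al. (2024b) proved limitations of single-neuron and multi-neuron relaxations. These concern particular functions or constructed networks, and do not give the gap for a typical network.

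The true robust radius of random networks was studied by De Palma et al. (2021), Bartlett et al. (2021), and Montanari and Wu (2023). Theorem 2 is a baseline of that kind. Tracking Gaussian width through random ReLU layers goes back to Giryes et al. (2016), and the sign symmetrization used below appears in Hanin and Nica (2020).

## 3. Feed Forward Gaussian Width

Let $\phi(u)=\max(u,0)$. The network has $L$ hidden layers of width $n$:
$$x^0=x\in\mathbb R^d,\qquad z^l=W^lx^{l-1},\qquad x^l=\phi(z^l),\qquad f(x)=\langle w,x^L\rangle .$$
The predicted class is the sign of $f(x)$, and the margin is $m=|f(x)|$. For a nonempty compact set $V$ and a standard Gaussian vector $g$, define
$$H_V(y)=\max_{v\in V}\langle y,v\rangle,\qquad r(V)=\sqrt{2/n}\;\mathbb E H_V(g),\qquad \rho(V)=\max_{v\in V}|v|,$$
where $|\cdot|$ is the Euclidean norm. The following assumptions are made.

- The width $n$ tends to infinity, $1\le L\le n^{1/10}$, and $d\ge n^{4/5}$.
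- All weights are independent $N(0,2/n)$, and $x$ is fixed with $|x|^2=n/2$.
- The perturbation set is $x+\varepsilon B$, where $B$ is an $\ell_p$ ball with $2\le p\le\infty$, scaled so that $r(B)=1$.

Comparing $B$ with its inscribed cube gives $\rho(B)\le C\sqrt{n/d}\le Cn^{1/10}$. The variance is only a normalization: rescaling a layer rescales all later sets below and changes no certified radius.

The letters $c,C$ denote positive absolute constants. "With high probability" means with probability tending to one.

### 3.1 Relaxed Layers

Fix a layer, and write $W=W^l$, $z=z^l$ and $D=\operatorname{diag}(\mathbf 1\{z_j>0\})$. If $V$ is the current set of displacements from $x^{l-1}$, the pre-activations range over $P=z+WV$. A method specifies the outputs $u$ allowed for each $\zeta\in P$. The next set $V'$ consists of all resulting vectors $u-\phi(z)$.

**Single-neuron methods.** Let $[\alpha_j,\beta_j]$ be the projection of $P$ on coordinate $j$. If $0\notin(\alpha_j,\beta_j)$, then $u_j=\phi(\zeta_j)$. Otherwise $u_j$ lies below the chord of $\phi$ over this interval and above
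$$\phi(\zeta_j)\ \ \text{(LP)},\qquad \mathbf 1\{\beta_j>-\alpha_j\}\,\zeta_j\ \ \text{(CROWN)},\qquad \frac{\beta_j\,\zeta_j}{\beta_j-\alpha_j}\ \ \text{(Fast-Lin)}.$$
The first is LP-ALL of Salman et al. (2019), in which every intermediate interval is itself optimized. The other two have one line on each side, so the usual back-substitution computes their intervals exactly.

**The $k$-neuron method.** For every set $S$ of at most $k$ neurons in the layer, it is required that
$$(\zeta_S,u_S)\in\operatorname{conv}\{(\xi,\phi(\xi)):\xi\in P_S\},$$
where $P_S$ is the projection of $P$. This uses all groups and exact hulls. For $k=1$ it is the LP.

All methods preserve convexity and compactness. The $k$-neuron step is monotone in $V$, and the LP step is contained in the CROWN and Fast-Lin steps.

Starting from $V_0=\varepsilon B$, a method *certifies* $\varepsilon$ if $f(x)+\langle w,v\rangle$ has the sign of $f(x)$ for all $v\in V_L$. Its *radius* is the largest certified number in the grid $\{(1+1/n)^i:i\in\mathbb Z\}$. The grid is used because CROWN and Fast-Lin need not be monotone in $\varepsilon$. For the other methods it changes the radius by a factor of at most $1+1/n$.

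Every element of $V'$ will be written as
$$u-\phi(z)=D\delta+e,\qquad \delta=\zeta-z\in WV. \tag{1}$$
For the exact ReLU, $e_j=\chi_j(\delta_j)$, where
$$\chi_j(t)=\big(-\operatorname{sgn}(z_j)\,t-|z_j|\big)_+\le\min\Big(|t|,\ \frac{t^2}{4|z_j|}\Big). \tag{2}$$

### 3.2 Random Layer Estimates

The ratio $|x^l|^2/|x^{l-1}|^2$ is an average of $n$ independent subexponential variables of mean one. With high probability it is $1+O(n^{-1/3})$ at every layer, and we work on this event. Given the earlier layers, the $z_j$ are then independent $N(0,1+o(1))$.

In particular, $m$ converges in law to $|N(0,1)|$. It therefore suffices to fix a large constant $M$ and prove each result for $m\in[1/M,M]$. The symbols $O$ and $o$ may depend on $M$.

Let $\gamma\ge0$ be supported in $|t|\le2(\ln n)^{-1/4}$, with $n\int\gamma\ge n^{1/3}\|\gamma\|_\infty$. Chernoff's bound gives
$$\sum_j\gamma(z_j)=(1+o(1))\frac n{\sqrt{2\pi}}\int\gamma \tag{3}$$
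except with probability $2e^{-cn^{1/4}}$.

Gaussian concentration will be used together with two forms of Chevet's inequality (Gordon, 1985; Vershynin, 2018, Sections 8.7 and 11.2). For a standard Gaussian matrix $A$ with $N$ rows,
$$\mathbb E\,\rho(AV)\le\sqrt N\rho(V)+\mathbb EH_V(g),\qquad 
\mathbb E\max_{|y|=1}\big|H_{AV}(y)-\mathbb EH_V(g)\big|\le C\sqrt N\rho(V). \tag{4}$$

**Theorem 1.** *Let $V$ be a compact set determined by the earlier layers, with $r=r(V)>0$ and $\rho=\rho(V)\le r\sqrt n$. Let $\ln n\le\Lambda\le n^{1/50}$, and put $\omega=C(r+\rho)\sqrt{\Lambda/n}$ with $C$ sufficiently large. With probability at least $1-e^{-5\Lambda}$:*

*(a) For every $s$ and every $s$-sparse unit vector $y$, $|H_{WV}(y)-r|\le\omega\sqrt s$.*

*(b) $r(DWV)=(1+O(n^{-1/3}))\,r$ and $\rho(DWV)\le(1+n^{-1/3})\rho+2r$.*

*(c) For each $y$ in a fixed list of at most $3n$ unit vectors, some $\delta\in WV$ satisfies $\|\delta-ry\|_\infty\le\omega$.*

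*(d) For all $g$ outside a set of Gaussian measure $n^{-5}$, the maximum of $\langle g,D\delta\rangle$ over $\delta\in WV$ is attained at a point with $\|\delta\|_\infty\le\omega$.*

**Proof.** Write $W=\sqrt{2/n}\,A$.

(a) For a fixed support of size $s$, the largest deviation has mean at most $C\rho\sqrt{s/n}$ by (4). It is $\rho\sqrt{2/n}$-Lipschitz in $A$. Apply concentration and a union bound over the at most $n^s$ supports and over $s$.

(b) Multiply the rows of $W$ by independent random signs to obtain $\widetilde W$. This is a Gaussian matrix independent of $D$, and $D\widetilde WV$ is an orthogonal image of $DWV$. The rank $N$ of $D$ satisfies $2N/n=1+O(\sqrt{\Lambda/n})$ with the required probability. The bound on $\rho$ follows from (4) and concentration.

Given $D$, the mean of $r(D\widetilde WV)$ is $r\sqrt{2/n}\,\mathbb E|Dg|$, and $\sqrt{N-1}\le\mathbb E|Dg|\le\sqrt N$. As a function of the standardized matrix, $r(D\widetilde WV)$ is $2\rho/n$-Lipschitz, because $\mathbb E|Q^TDg|\le\|Q\|_F$ for every matrix $Q$. Its deviation is thus at most $C\rho\sqrt\Lambda/n=O(n^{-1/3}r)$.

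(c) Choose a maximizer $v\in V$ of $\langle W^Ty,v\rangle$ as a function of $W^Ty$. Then
$$Wv=H_V(W^Ty)\,y+(I-yy^T)Wv .$$
By concentration, the first coefficient is within $C\rho\sqrt{\Lambda/n}$ of $r$. The matrix $(I-yy^T)W$ is independent of $W^Ty$. Given $W^Ty$, the coordinates of the second term are therefore centered Gaussians of variance at most $2\rho^2/n$. The claim holds for each $y$ except with probability $e^{-30\Lambda}$.

(d) Apply the argument for (c) to $\widetilde W$ and the independent vector $y=Dg/|Dg|$. Except with probability $e^{-30\Lambda}$, this vector satisfies $\|y\|_\infty\le C\sqrt{\Lambda/n}$. Markov's inequality turns the joint failure probability into the stated bound on the exceptional set of $g$. Undoing the signs preserves Gaussian measure and $\|\delta\|_\infty$. ∎

We take $\Lambda=\ln n$ except in Section 6. Concentration also gives, for the output layer and with the same probability,
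$$|H_{V_L}(\pm w)-r(V_L)|\le C\rho(V_L)\sqrt{\Lambda/n}. \tag{5}$$

Two elementary facts will be used repeatedly. First, the set of $s$-sparse vectors of norm at most one has $r(\cdot)\le C\sqrt{s\ln n/n}$, since $\mathbb E\|g\|_\infty\le C\sqrt{\ln n}$. Second, whenever (d) is applied, the functions being averaged are bounded by $Cr\sqrt n|g|$. By Cauchy–Schwarz, the exceptional $g$ then affect the estimate of $r(V')$ by $O(rn^{-2})$.

### 3.3 True Robust Radius

Let $R_*$ be the supremum of the $\varepsilon$ for which $f$ has constant sign on $x+\varepsilon B$.

**Theorem 2.** *$R_*/m\to1$ in probability.*

**Proof.** Fix $\varepsilon\in[1/(2M),2M]$ and propagate the exact displacement sets. Suppose inductively that $r\in[\varepsilon/2,2\varepsilon]$ and $\rho\le n^{0.11}$. Theorem 1(a) with $s=n$ gives $|\delta|\le n^{0.12}$ on $WV$.

A coordinate $e_j=\chi_j(\delta_j)$ is nonzero only if $|\delta_j|>|z_j|$. By (3), the support of $e$ has size
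$$s\le\#\{j:|z_j|\le n^{-1/4}\}+n^{1/2}|\delta|^2=O(n^{3/4}).$$
Theorem 1(a) now gives $|e|\le r+\omega\sqrt s\le2r$. By (1) and Theorem 1(b),
$$r(V')=\big(1+O(n^{-1/8}\sqrt{\ln n})\big)r,\qquad\rho(V')\le(1+n^{-1/3})\rho+4r.$$
Since $L\le n^{1/10}$, the induction closes with $r(V_L)=(1+o(1))\varepsilon$ and $\rho(V_L)=O(n^{1/10})$.

By (5), the output moves by $(1+o(1))\varepsilon$ in each direction. Apply this to an arbitrarily fine finite grid of $\varepsilon$ and use monotonicity. ∎

## 4. Single-Neuron Relaxation Width

For $1\le k\le\sqrt n$, call a compact convex set $V\ni0$ *admissible* if it is determined by the earlier layers and
$$kn^{-5/8}\le r\le(\ln n)^{-1/4},\qquad\rho\le n^{0.48}\,r/\sqrt k. \tag{6}$$
Then $\omega=o(r/\sqrt k)$. Also $\sqrt n\,r^2/k\ge n^{-1/8}r$, so the error in Theorem 1(b) is negligible compared with $\sqrt n\,r^2/k$. Each method will be shown to satisfy
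$$\rho(V')\le(1+n^{-1/3})\rho+Cr+C\sqrt n\,(r/\sqrt k)^{3/2}. \tag{7}$$

### 4.1 Exact Bound

In this section $k=1$. Put
$$a=\frac{\sqrt n}{2\sqrt2\,\pi},\qquad \theta=\begin{cases}1&\text{for the LP and CROWN},\\ 4/3&\text{for Fast-Lin}.\end{cases}$$

**Theorem 3.** *For admissible $V$, with probability $1-O(n^{-5})$, inequality (7) holds and*
$$r(V')=r+(1+o(1))\,\theta a\,r^2 .$$

**Proof.** By Theorem 1(a), $\alpha_j$ and $\beta_j$ are within $\omega$ of $z_j-r$ and $z_j+r$. Hence $e$ is supported on $U=\{j:|z_j|\le2r\}$, and $|U|\le Cnr$ by (3).

At $\delta_j=0$, the allowed values of $e_j$ form an interval $[-\gamma_j^-,\gamma_j^+]$. Evaluating the chord and the lower bounds gives
$$\gamma_j^+=\frac{(r-|z_j|)_+}2+O(\omega),\qquad
\gamma_j^-=\begin{cases}O(\omega)&\text{LP, CROWN},\\[2pt] \dfrac{|z_j|(r-|z_j|)_+}{2r}+O(\omega)&\text{Fast-Lin}.\end{cases}$$
For CROWN, this uses the fact that its lower slope equals $D_{jj}$ unless $|z_j|\le\omega$.

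Let $Q=\prod_{j\in U}[-\gamma_j^-,\gamma_j^+]$, with zero coordinates outside $U$. No cancellation occurs in its support function:
$$H_Q(g)=\sum_{j\in U}\big((g_j)_+\gamma_j^++(-g_j)_+\gamma_j^-\big).$$
The two nonzero profiles above have integrals $r^2/2$ and $r^2/6$. Since $\mathbb E(g_j)_+=1/\sqrt{2\pi}$, equation (3) gives
$$r(Q)=\frac1{\sqrt{\pi n}}\sum_{j\in U}(\gamma_j^++\gamma_j^-)=(1+o(1))\,\frac1{\sqrt{\pi n}}\cdot\frac n{\sqrt{2\pi}}\cdot\frac{\theta r^2}2=(1+o(1))\,\theta ar^2 .$$

It remains to allow $\delta\ne0$. All the upper and lower bounds have slopes in $[0,1]$, so the endpoints of the allowed interval for $e_j$ move by at most $|\delta_j|$. Thus every point of $V'$ differs from a point of $DWV+Q$, and conversely, by a vector supported on $U$ of norm at most
$$\max_{\delta\in WV}|\delta_U|\le r+\omega\sqrt{|U|}.$$
It follows that
$$|r(V')-r(DWV)-r(Q)|\le\sqrt{2|U|/n}\,\big(r+\omega\sqrt{|U|}\big)\le C\big(r^{3/2}+\omega r\sqrt n\big)=o(\sqrt n\,r^2).$$
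Theorem 1(b) completes the width estimate. Finally, $|e_j|\le Cr$ on $U$, so $|e|\le Cr\sqrt{nr}$, which gives (7). ∎

### 4.2 Complete Forward Propagation

For $b>0$, let $F_b(r)=r+br^2$, and let $F_b^L$ be its $L$-fold iterate. Define $R(b,m)>0$ by
$$F_b^L\big(R(b,m)\big)=m.$$
The function $R(b,m)$ decreases in $b$, while $bR(b,m)=R(1,bm)$ increases. Multiplying $b$ by $\lambda\ge1$ therefore changes $R$ by a factor of at most $\lambda$. The ratio $F_b^L(r)/r$ increases in $r$. Finally,
$$\frac1r-\frac1{F_b(r)}=\frac b{1+br},\qquad\text{so}\qquad R(b,m)\ge\frac1{1/m+bL}. \tag{8}$$

**Theorem 4.** *In probability,*
$$\frac{R_{\rm LP}}{R(a,m)}\to1,\qquad\frac{R_{\rm CROWN}}{R(a,m)}\to1,\qquad\frac{R_{\text{Fast-Lin}}}{R(4a/3,m)}\to1 .$$

**Proof.** The sets may leave the range (6) before the last layer, so a capped run is used. Let $\bar r=(4M/a)^{1/2}$. Before each hidden layer, if the incoming set has $r(V)>\bar r$, scale it down to $r(V)=\bar r$ and use the LP from then on. By convexity and the inclusions of Section 3.1, the capped sets are contained in the actual sets. The two runs agree until the first cap.

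Consider the grid points $\varepsilon\ge kn^{-5/8}$; the parameter $k$ is kept for later use. All points above $\bar r$ have the same capped run, so there are $O(n\ln n)$ runs. A union bound allows Theorem 3 to be applied at every admissible step of every run.

Let $r_l$ be the value of $r(\cdot)$ entering layer $l$, and let $r_{L+1}=r(V_L)$. While the steps are admissible, this sequence is nondecreasing. Summing (7), and using $\bar r=O(k^{1/2}n^{-1/4})$, gives
$$\rho(V_l)\le Cr_l\big(n^{1/10}+L\sqrt n\,\bar r^{1/2}k^{-3/4}\big)=O(n^{0.475})\,r_l/\sqrt k. \tag{9}$$
By induction every step is admissible. By (5), the capped output moves by $(1+o(1))r_{L+1}$ in each direction.

Write $R=R(\theta a,m)$ and fix $\eta\in(0,1/4)$. By (8), $R/2\ge kn^{-5/8}$.

Suppose $R/2\le\varepsilon\le(1-\eta)R$. The upper recursion in Theorem 3 ends at a value at most $(1-\eta/2)m\le M$. Its earlier terms are then less than $\bar r$, so no cap occurs. Hence $\varepsilon$ is certified.

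Suppose $\varepsilon\ge(1+\eta)R$. If no cap occurs, the lower recursion gives $r_{L+1}\ge(1+\eta/2)m$. If a cap occurs, then $r_L=\bar r$ and $r_{L+1}\ge a\bar r^2/2=2M$. In both cases certification fails. ∎

Two regimes can be read off. For fixed $L$, $F_1^L(r)\sim r^{2^L}$ as $r\to\infty$. Theorems 2 and 4 give
$$\frac{R_*}{R_{\rm LP}}\sim\left(\frac{m\sqrt n}{2\sqrt2\,\pi}\right)^{1-2^{-L}},\qquad\frac{R_{\rm LP}}{R_{\text{Fast-Lin}}}\to\Big(\frac43\Big)^{1-2^{-L}}. \tag{10}$$

Now suppose $L/\ln\ln n\to\infty$. Since $F_1^{-1}(y)\le\sqrt y$, the backward iterates of $am$ fall below $2$ within $O(\ln\ln n)$ steps. By (8), their reciprocals then increase by at least $1/3$ per step, so the increments tend to one. Hence
$$R_{\rm LP}\sim\frac{2\sqrt2\,\pi}{L\sqrt n},\qquad\frac{R_{\rm LP}}{R_{\text{Fast-Lin}}}\to\frac43 . \tag{11}$$
In this regime the leading term of the certified radius does not depend on the margin.

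## 5. Generalized Multi-Neuron Relaxation

Let $1\le k\le\sqrt n$ and put
$$a_k=\frac{\sqrt n\,\ln(2k)}k .$$
For admissible $V$ and $|S|\le k$, Theorem 1(a) and convexity give
$$\{X\in\mathbb R^S:|X|\le r/2\}\subset(WV)_S\subset\{X\in\mathbb R^S:|X|\le2r\}. \tag{12}$$
This is the Dvoretzky–Milman phenomenon: each group sees an approximately round set.

In the notation (1), the constraint for $S$ says that there is a random vector $X\in(WV)_S$ with
$$\mathbb EX=\delta_S,\qquad e_j=\mathbb E\chi_j(X_j)\quad(j\in S). \tag{13}$$
The neurons of a group must therefore share a second-moment budget of order $r^2$. The use of a second moment to bound an expected positive part follows Scarf (1958).

### 5.1 Upper Bound

**Theorem 5.** *For admissible $V$, with probability $1-O(n^{-5})$, the $k$-neuron step satisfies (7) and $r(V')\le r+Ca_kr^2$.*

**Proof.** For an allowed $e$, put $\nu_j=\max(e_j^2,4|z_j|e_j)$. By (2) and (13), $e_j\ge0$ and $\nu_j\le\mathbb EX_j^2$. By (12),
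$$\sum_{j\in S}\nu_j\le4r^2\qquad\text{whenever }|S|\le k.$$
The restriction of $e$ to the $k$ coordinates with largest $\nu_j$ thus has norm at most $2r$. Every other coordinate has $\nu_j\le4r^2/k$. Also $e_j=0$ when $|z_j|>2r$. These other coordinates therefore satisfy $0\le e_j\le\gamma(z_j)$, where
$$\gamma(t)=\min\Big(\frac{2r}{\sqrt k},\ \frac{r^2}{k|t|}\Big)\mathbf 1\{|t|\le2r\}.$$
Direct integration gives $\int\gamma\le Cr^2\ln(2k)/k$ and $\int\gamma^2\le C(r/\sqrt k)^3$.

So $V'$ lies in the sum of $DWV$, the box $\prod_j[0,\gamma(z_j)]$, and the set of $k$-sparse vectors of norm at most $2r$. By (3), the box contributes at most $Ca_kr^2$ to $r(V')$ and at most $C\sqrt n(r/\sqrt k)^{3/2}$ to $\rho(V')$. The sparse set contributes at most $Cr\sqrt{k\ln n/n}=o(n^{-1/8}r)$ and $2r$, respectively. Theorem 1(b) completes the proof. ∎

### 5.2 Lower Bound

**Theorem 6.** *For admissible $V$, with probability $1-O(n^{-5})$, the $k$-neuron step satisfies $r(V')\ge r+ca_kr^2$.*

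**Proof.** Put $t=r/(8\sqrt k)$, so that $\omega=o(t)$. Take a nonexceptional $g$ and its maximizer $\delta$ from Theorem 1(d). Define
$$J=\{j:g_j>0,\ |z_j|\le r/8\},\qquad b_j=2\max(|z_j|,t),\qquad p_j=4t^2/b_j^2\quad(j\in J).$$
Then $b_j\le r/4$ and $p_j\le1$.

Fix $S$ with $|S|\le k$. The vector $(p_j)_{j\in S\cap J}$ lies in the polytope
$$\Big\{q\in[0,1]^{S\cap J}:\sum_jq_jb_j^2\le4kt^2\Big\}.$$
Each vertex has at most one fractional coordinate. Write this vector as an average of vertices, and round the fractional coordinate at random, preserving its mean. This gives a random set $I\subset S\cap J$ with $\mathbb P(j\in I)=p_j$ and, always,
$$\sum_{j\in I}b_j^2\le4kt^2+r^2/16=r^2/8.$$

Let $\sigma$ be an independent random sign, and set $X_j=\delta_j+\sigma b_j\mathbf 1\{j\in I\}$ for $j\in S$. Then $\mathbb EX=\delta_S$ and $|X|\le\omega\sqrt k+r/\sqrt8\le r/2$. By (12), $X\in(WV)_S$.

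The law of $X_j$ does not depend on $S$. The single vector $e_j=\mathbb E\chi_j(X_j)$ therefore satisfies (13) for all groups at once. For $j\in J$,
$$e_j\ge\frac{p_j}2\,(b_j-|z_j|-\omega)\ge\frac{p_jb_j}8=\gamma(z_j),\qquad \gamma(\xi):=\frac{t^2\,\mathbf 1\{|\xi|\le r/8\}}{4\max(|\xi|,t)}.$$
For $j\notin J$, $0\le e_j\le\omega\mathbf 1\{|z_j|\le t\}$. Consequently
$$H_{V'}(g)\ge H_{DWV}(g)+\sum_j(g_j)_+\gamma(z_j)-\omega\sum_{|z_j|\le t}|g_j|.$$

Here $\int\gamma=\tfrac12t^2(1+\ln\sqrt k)$. By (3), the middle term has mean at least $cnt^2\ln(2k)$ over $g$, and the last has mean $O(\omega nt)=o(nt^2)$. Multiply by $\sqrt{2/n}$ and apply Theorem 1(b). ∎

### 5.3 Radius Bounding

**Theorem 7.** *For $1\le k\le\sqrt n$, the radius $R_k$ of the $k$-neuron method satisfies, with high probability,*
$$c\,R(a_k,m)\le R_k\le C\,R(a_k,m).$$

**Proof.** Let $c_1$ and $C_1$ be the constants of Theorems 6 and 5. Repeat the proof of Theorem 4, using the $k$-neuron step throughout and the cap $\bar r=(2M/(c_1a_k))^{1/2}$.

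Since $a_k\ge\tfrac12\ln n$, this cap is below $(\ln n)^{-1/4}$. It is also $O(k^{1/2}n^{-1/4})$, so (9) holds. By (8), $R(C_1a_k,m)/2\ge kn^{-5/8}$. The same two cases give
$$(1-o(1))\,R(C_1a_k,m)\le R_k\le(1+o(1))\,R(c_1a_k,m).$$
Changing the first argument of $R$ by a constant factor changes its value by at most that factor. ∎

For fixed $L$, the gap $R_*/R_k$ is thus of order $(m\sqrt n\ln(2k)/k)^{1-2^{-L}}$. Groups of bounded size do not change its exponent. Groups of size $n^{1/2-o(1)}$ are necessary and sufficient to reduce it to $n^{o(1)}$.

## 6. Branch and Bound

A *branching tree* is a binary tree in which each internal node selects a hidden neuron not yet selected on its path. Its children impose $\zeta_j\ge0$ and $\zeta_j\le0$. The tree may depend arbitrarily on the weights.

At each leaf the LP is run again. Every set $P$ is intersected with the leaf's constraints on that layer before the intervals are computed. The tree certifies $\varepsilon$ if every leaf has an empty feasible set or only outputs of the correct sign.

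**Theorem 8.** *Let $1\le K\le n^{1/100}$ be an integer. With high probability, no branching tree with at most $2^K$ leaves certifies a radius larger than $C\,R(\sqrt n/K,m)$.*

**Proof.** Put $\kappa=c_2\sqrt n/K$, where $c_2$ is a small absolute constant, and $\bar r=(2M/\kappa)^{1/2}$. It suffices, by monotonicity, to rule out a power of two $\varepsilon\in[2R(\kappa,m),4R(\kappa,m)]$. There are $O(1)$ candidates for $m\in[1/M,M]$, and each is at least $Kn^{-5/8}$ by (8). Fix one, and define
$$\tau_1=\min(\varepsilon,\bar r),\qquad\tau_{l+1}=\min(F_\kappa(\tau_l),\bar r)\quad(l<L),\qquad\tau_{L+1}=F_\kappa(\tau_L).$$

*Choice of a leaf.* Call neuron $j$ of layer $l$ *near* if $|z^l_j|\le\tau_l/(100K)$, and *far* otherwise. Descend the tree. At a far neuron, follow the sign of $z_j^l$. At a near neuron, follow the child with fewer leaves. The leaf reached constrains at most $K$ near neurons.

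For a set $\Sigma$ of at most $K$ neurons with prescribed signs, consider the system that imposes these signs and gives every far neuron its sign at $x$. It suffices to show that this system fails to certify whenever all neurons of $\Sigma$ are near. There are at most $(2nL+1)^K\le n^{2K}$ choices of $\Sigma$. We may therefore fix $\Sigma$, take $\Lambda=K\ln n$, and finish with a union bound.

Let $K_l$ be the number of neurons of $\Sigma$ in layer $l$. Put $\lambda_l=K_l/(4K)$ and $\mu_l=\prod_{i<l}(1-\lambda_i)\ge3/4$. We construct compact convex subsets $V$ of the sets entering each layer, depending only on the earlier layers, such that
$$r(V)=\mu_l\tau_l,\qquad\rho(V)\le n^{0.48}\tau_l. \tag{14}$$
Start with $\tau_1B$. At a given layer, drop the index from $\tau_l$ and $\lambda_l$. By (14),
$$\omega\le Cn^{-0.02}\sqrt{K\ln n}\;\tau=o(\tau/K).$$

*Feasible points.* Let $y$ have entries $\pm K_l^{-1/2}$ on this layer's neurons of $\Sigma$, with the prescribed signs, and zeros elsewhere. Theorem 1(c) gives $\delta^\Sigma\in WV$ with $\|\delta^\Sigma-ry\|_\infty\le\omega$. If $K_l=0$, then $\lambda=0$ and this point is not needed.

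Suppose $\delta^\circ\in WV$ has magnitude at most $\omega$ on every constrained coordinate, and put
$$\delta=(1-\lambda)\delta^\circ+\lambda\delta^\Sigma.$$
Then $z+\delta$ satisfies all constraints. Indeed, a far neuron moves by at most $\omega$. A neuron of $\Sigma$ moves in its prescribed direction by at least $r/(4K)-\omega>\tau/(100K)$.

Call the near neurons outside $\Sigma$ *free*. By (3), their number is of order $n\tau/K$. For a free neuron $j$, choose $\delta^\circ$ from Theorem 1(c) applied to either signed $j$-th coordinate vector. This shows that its interval contains $[-\tau/4,\tau/4]$. Its chord therefore exceeds $\phi(\zeta_j)$ by at least $\tau/10$ whenever $|\zeta_j|\le\tau/50$.

*Growth of the width.* For nonexceptional $g$, take $\delta^\circ$ from Theorem 1(d). Set $u_j=\phi(z_j+\delta_j)+\tau/10$ for free $j$ with $g_j>0$, and $u_j=\phi(z_j+\delta_j)$ otherwise. This output is allowed. By (1) and (2),
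$$H_{V'}(g)\ge(1-\lambda)H_{DWV}(g)+\lambda\langle g,D\delta^\Sigma\rangle+\sum_{j\text{ free}}\Big(\frac\tau{10}(g_j)_+-\omega|g_j|\Big)-2\tau\sum_{j\in\Sigma}|g_j|,$$
where the sums run over the current layer. The second term has mean zero. The third has mean at least $cn\tau^2/K$, which dominates the last. Since $\tau\ge Kn^{-5/8}$, the error in Theorem 1(b) is also negligible. For small enough $c_2$,
$$r(V')\ge(1-\lambda)r+\kappa\tau^2\ge\mu_{l+1}\tau_{l+1}.$$
Shrink $V'$ toward one of its points until $r(V')=\mu_{l+1}\tau_{l+1}$. This does not increase $\rho$.

By Theorem 1(a), every allowed $e$ is supported on $\{j:|z_j|\le2\tau\}$ and has entries $O(\tau)$. Thus (7) holds with $k=1$ and $\tau$ in place of $r$. Summing over layers gives
$$\rho(V')=O(n^{0.475}K^{1/4})\,\tau\le n^{0.48}\tau_{l+1},$$
which preserves (14).

Finally, $r(V_L)\ge\tfrac34\min(F_\kappa^L(\varepsilon),2M)\ge\tfrac32m$. By (5), the system contains an output of the wrong sign. ∎

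Since $R(\sqrt n/K,m)\le CK\,R(a,m)$, polynomially many leaves improve on the LP by a factor $O(\ln n)$. Also $R(\sqrt n/K,m)\le(mK/\sqrt n)^{1/2}\to0$ in probability. Certifying any fixed fraction of the true radius therefore requires more than $2^{\lfloor n^{1/100}\rfloor}$ leaves.

## 7. Numerical Values

The table lists $m/R(a,m)$ at $m=1$, the asymptotic prediction for $R_*/R_{\rm LP}$. These are evaluations of the formula, not measurements or finite-width guarantees.

| Width $n$ | $L=1$ | $L=2$ | $L=4$ |
|---|---|---|---|
| $10^2$ | 1.7 | 2.4 | 4.2 |
| $10^4$ | 3.9 | 8.8 | 23 |
| $10^6$ | 11 | 41 | 158 |

The constant $1/(2\sqrt2\pi)\approx0.11$ is small. The predicted gap therefore looks like a modest constant at small widths, although it grows polynomially.

## 8. Conclusion

This article has determined the convex relaxation barrier for Gaussian ReLU networks. The unstable neurons of each layer add a sum without cancellation, of size $ar^2$, to the current uncertainty $r$. This yields the sharp laws (10) and (11). It also explains why the exact LP adds so little: the upper chord causes the leading error, and CROWN has the same chord and a negligible error from below. Groups of $k$ neurons reduce the coefficient by a factor of order $k/\ln(2k)$.

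The results concern networks at initialization, without biases, and make no claim about trained networks. The bound for branching is not claimed to be tight. Semidefinite relaxations, cuts across layers, input splitting, and the use of later constraints to tighten earlier intervals lie outside the model and are left for future work.
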